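# Off-policy Evaluation in Steady State: Generic Factored Dynamics Can Hide Their Own Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy structure learning makes off-policy evaluation in factored MDPs fast. Its standard hard instance, XOR, relies on exact cancellations that a small perturbation of the transition tables destroys. Is the problem therefore easy for generic tables? We show that for logs recorded in steady state it is not.

We construct a factored system with the following property. Attach to it a variable with $m$ parents and a uniformly random table, and perturb every other table arbitrarily by up to $10^{-4}$. With probability $1-2^{-\Omega(m)}$, the joint history of any $m/1000$ variables is exponentially close to what it would be if the attached variable had no parents. Yet the value of a well-covered target policy is different. Under the sparse noisy parity assumption, a variant shows that every algorithm given independent steady-state transitions needs time $D^{\Omega(m/\log m)}$ on smoothed models with $D$ variables.

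## 1 Introduction

A company that has run one advertising policy for years wants to estimate the value of another from its logs. If each of the $D$ state variables depends on at most $m$ others, few samples are needed. The difficulty is computational, since searching over parent sets takes time $D^{\Theta(m)}$.

Hallak, Schnitzler, Mann and Mannor (2015) proposed G-SCOPE, which adds parents one at a time. They analyzed it under three assumptions that exclude two obstacles: XOR-like tables, whose parents matter only jointly, and dependencies among variables created by the dynamics. They expected many real problems to satisfy these assumptions approximately, and the others to need combinatorial search.

There is a standard argument for such optimism. A parent is invisible only when the tables satisfy a polynomial equation, so noise in the tables should expose it. The same argument supports the faithfulness assumption in causal discovery. It is correct when the distribution of the logged states is fixed before the noise is added (Proposition 1).

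In steady state, however, that distribution is produced by the perturbed tables themselves. We show that this dependence can restore the cancellations to exponential precision. Thus the second obstacle can recreate the first, even for a random table.

Our contributions are:

- a system that hides almost every mechanism with $m$ parents from all statistics of order up to $\Omega(m)$, robustly to perturbations of constant size (Theorem 1);
- a lower bound against all algorithms, for structure learning and off-policy evaluation in smoothed factored MDPs (Theorem 2); and
- a simulation lemma showing that perturbed factored dynamics can measure their own tables, act on the result, and erase the traces (Lemma 2).

Section 2 gives the setting and Section 3 the construction. Section 4 states the theorems, and Section 5 discusses their limits. Proofs are in Appendix B.

## 2 Background

### 2.1 Factored MDPs

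**Definition 1.** A factored MDP (FMDP) has state $X\in\{\pm1\}^D$ and action $a\in\{0,1\}$. Given $(X_t,a_t)$, the coordinates of $X_{t+1}$ are independent. The probability that $X_{t+1}(i)=1$ is given by a table indexed by the parents $\Phi_i$ of variable $i$. The action counts as a possible parent. The in-degree is $m=\max_i|\Phi_i|$.

**Definition 2.** A *center* is an FMDP whose table entries lie in $[2\sigma,1-2\sigma]$. A *$\sigma$-perturbation* adds to every entry a number in $[-\sigma,\sigma]$. In the *smoothed* model these numbers are independent and uniform (cf. Spielman & Teng, 2004).

Away from steady state, smoothing reduces the search for parents to a list whose length does not depend on $D$.

**Proposition 1.** Fix an initial distribution and a behavior policy, and then smooth a center. Let $i$ be a variable whose parents include neither itself nor the action. Consider the population linear regression of $X_2(i)$ on the other coordinates of $X_1$. With probability at least $1-\zeta$, every parent of $i$ is among the $4^m m^2/(\sigma^3\zeta^2)$ variables with the largest absolute coefficients.

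### 2.2 Off-Policy Evaluation

Throughout, the behavior policy $\pi_b$ chooses actions uniformly and the target policy $\pi$ always plays $1$. All transition probabilities are positive, so $\pi_b$ has a unique stationary law. *Steady-state logs* are independent trajectories of $\pi_b$ started from this law. We want to estimate $\nu^\pi$, the expected average reward of $\pi$ over $D^2$ steps from the same start. The reward function is known.

Coverage is not an obstacle. Under $\pi_b$, each realization of $r$ variables and the action has probability at least $\sigma^r/2$. In particular, the mismatch coefficients of Hallak et al. satisfy $\psi_i\le 2\sigma^{-m}$. For fixed $m$ and $\sigma$, exhaustive search solves the problem with a number of samples polynomial in $D$, with an exponent independent of $m$.

### 2.3 Previous Work

General structure learning algorithms for FMDPs enumerate parent sets (Strehl et al., 2007; Diuk et al., 2009; Chakraborty & Stone, 2011). Sparse noisy parity explains this in the worst case, but that hardness is fragile. Juntas become learnable when the input distribution is perturbed (Kalai et al., 2009; Chandrasekaran & Klivans, 2025; Cornacchia et al., 2025). Observing Glauber dynamics also removes the parity barrier (Gaitonde et al., 2025). Hardness that survives smoothing of the parameters is known for neural networks with hidden layers (Daniely et al., 2023). We know of no such result for fully observed factored models.

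Unfaithful Bayesian networks have measure zero (Meek, 1995), although nearly unfaithful ones can have large volume (Uhler et al., 2013). The idea that regulation produces persistent violations is due to earlier authors, including Andersen (2013), Kennaway (2015) and Blom & Mooij (2023). Their arguments use regulators of a prescribed form, such as integrators. Here every table of the regulator is perturbed, every variable is observed, and the regulator is not told which variables to protect.

We borrow several tools:

- reliable computation from noisy gates (von Neumann, 1956; Gács, 1986), majority amplification (L. Valiant, 1984), and agreement by a shared coin (Rabin, 1983);
- the fact that random objects support limited independence, in the spirit of Austrin & Håstad (2011); and
- ways of recombining noisy parity samples (Alekhnovich, 2003; Applebaum et al., 2009, 2010).

## 3 Construction

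The state consists of a *host* and one more variable $\star$. The host contains a *display* of $m$ blocks with $n$ variables each. A vector $s\in[n]^m$ selects one variable from each block, and these form the parent set $\Phi$ of $\star$:
$$\mathbb E[X_{t+1}(\star)\mid X_t]=f(X_t(\Phi)).$$
The reward is $(1+X(\star))/2$. Call this model $M_{s,f}$. In the *null model* $M_\emptyset$, the host is the same and $\star$ is a fair coin with no parents.

The variables are arranged in a cycle of $L$ layers, each taking its state parents from the preceding layer. The display lies in layer $0$ and $\star$ in layer $1$. Given the actions, the process splits into $L$ independent *threads*, each of which advances one layer per step. One trip around the cycle is a *round*.

In each round a thread runs Algorithm 1 and outputs a pattern $x\in\{\pm1\}^{mn}$. The display shows a noisy version $\tilde x$. Coordinate $j$ passes through a binary channel $Q_j$ that depends on the perturbation. The integer $\lambda$ sets the precision, and $\kappa$ is a sufficiently large constant multiple of $\lambda$.

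> **Algorithm 1: one round of a thread**
>
> *Input:* the memory, the last display $\tilde x$, the resulting value $y$ of $\star$, fresh coins, and the actions at $2\kappa$ distinct steps of this round.
>
> 1. With probability $2^{-\kappa}$, clear the memory and begin calibrating.
> 2. If calibrating, perform the next step of the following procedure.
>    - Show constant patterns and estimate every $Q_j$.
>    - Show uniform patterns. For each of the $n^m$ candidate parent sets in turn, estimate the conditional mean of $y$. Keep a candidate if each of its coordinates changes that estimate by more than $2^{-m}$ somewhere.
>    - Estimate the table of the kept candidate again, from fresh rounds.
>    - **Variant A:** draw and store one pattern, with $x(\Phi)$ from the law in Lemma 4 and the other coordinates uniform. If no candidate or law was found, store a uniform pattern.
>    - **Variant B:** store only the estimates of $f$ and the $Q_j$.
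>    - Erase everything else and become idle.
> 3. If idle, output the stored pattern (A), or a fresh pattern generated as in Appendix B.7 (B).
> 4. If all $2\kappa$ actions equal $1$, output a fixed pattern $x^*$ instead.

Calibration uses polynomial memory and occupies a negligible fraction of time. The rest of the time, a thread holds no explicit record of $\Phi$. Under $\pi_b$, step 4 almost never applies. Under $\pi$ it always does.

## 4 Analysis

The first theorem uses no computational assumption. Its host does not depend on $s$ or $f$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $m\ge C$ and $0<\sigma\le10^{-4}$, let $n$ be sufficiently large, and let $m\log_2 n\le\lambda\le n$. There is a host of in-degree at most six, with $D\le n^C$, such that the following holds. Fix any $\sigma$-perturbation of the host and any $s\in[n]^m$, and draw the $2^m$ entries of $f$ independently and uniformly from $[-\frac12,\frac12]$.

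1. With probability at least $1-2^{-m/3}$, for every set $J$ of at most $m/1000$ state variables, the steady-state laws of
$$(X_t(J),a_t)_{0\le t\le n}$$
under $M_{s,f}$ and $M_\emptyset$ are within $2^{-\lambda}$ in total variation. The same holds for windows that begin at least $2^{C\lambda}$ steps after any initial state.
2. For every $\zeta>0$, with probability at least $1-4\zeta$,
$$|\nu^\pi(M_{s,f})-\nu^\pi(M_\emptyset)|\ge \zeta e^{-5\sigma m}-C/D .$$

With $\lambda=n$, the distance in part 1 is $2^{-D^{\Omega(1)}}$. The gap in part 2 stays bounded away from zero as $D$ grows. The hidden edges are strong: with overwhelming probability, each parent changes $f$ by at least $1/2$ in some context.

In $M_\emptyset$, the next value of $\star$ is independent of the entire past. Hence in $M_{s,f}$ every population score in the first iteration of G-SCOPE for $\star$ is $O(2^{-\lambda}/\sigma)$. Comparably small bounds hold for greedy rules with lookahead and for conditional independence tests at any lag within the window, as long as they involve at most $m/1000$ variables. They also hold for the regression coefficients of Proposition 1. The order $\Omega(m)$ is optimal up to a constant, since $\star$ and its $m$ parents together reveal $f$.

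To reach all algorithms we use the sparse noisy parity assumption. For a secret $s\in[n]^k$, a *parity sample of bias $\rho$* is a pair $(z,b)$. Here $z$ is uniform in $\{\pm1\}^{k\times n}$ and $b=\eta\prod_{c}z_{c,s_c}$, where $\eta$ is an independent sign of mean $\rho$.

**Assumption 1. Sparse noisy parity.** There is $\alpha>0$ such that, for every sufficiently large fixed $k$ and all large $n$, no circuit of size $n^{\alpha k}$ distinguishes parity samples of bias $1/2$ with a uniform secret from uniform pairs with advantage $n^{-\alpha k}$.

The best known attacks take time $n^{\Omega(k)}$ (G. Valiant, 2015).

**Theorem 2.** Suppose Assumption 1 holds. There is $c>0$ such that for infinitely many $m$, with $\sigma=2^{-4m}$, no algorithm with running time $O(D^{cm/\log m})$ and access to independent steady-state transitions $(X_0,a_0,X_1)$ can do either of the following on every smoothed center of in-degree $m$:

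1. find the parents of a designated variable;
2. estimate $\nu^\pi$ to within $2^{-m-2}$.

Success is required with probability $2/3$ over the perturbation and the data. The constant in the running time may depend on $m$.

In particular, neither task can be solved in time $F(m,\sigma,\epsilon)\,D^{O(1)}$ for any function $F$, where $\epsilon$ is the accuracy. This holds although the behavior policy is known and uniformly random.

The proofs have four parts. First, we build a network that restores a redundantly encoded bit and forgets everything else about its input. Second, we use it to show that the perturbed dynamics run Algorithm 1 without leaking erased values. Third, we find a distribution of patterns that cancels all low-order effects of a random table, including the effects of the observed display noise. This gives Theorem 1. Finally, we construct a cancelling distribution that can be sampled without knowing $\Phi$, which lets a reduction simulate the logs.

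## 5 Discussion

Genericity of the tables does not justify greedy structure learning from steady-state logs. A general guarantee must restrict something else, such as the feedback in the dynamics or the way data are collected. Proposition 1 gives one remedy: the first transitions after a reset can expose parents that low-order steady-state statistics miss.

The results have three limits.

- The host is engineered and its out-degree grows with $D$. The theorems concern perturbations of a worst-case center, not uniformly random FMDPs.
- The time to reach steady state exceeds the sample sizes against which we prove hardness. We make no claim about a single trajectory long enough to include a calibration.
- Theorem 1 covers trajectories and constant perturbations, but only statistics of bounded order. Theorem 2 covers all algorithms, but only independent transitions and a radius that depends on $m$. We have not proved a statement with both strengths.

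It remains open whether fast mixing or bounded out-degree makes smoothed steady-state learning tractable.

## A List of Notations

| Notation | Meaning |
|---|---|
| $\star,\ y$ | The attached variable and its value |
| $\Phi,\ f$ | Its parent set and conditional mean |
| $x,\ \tilde x$ | Intended and displayed pattern |
| $Q_j$ | Channel from $x_j$ to $\tilde x_j$ |
| $L$ | Number of layers and of threads |
| $W$ | Number of variables encoding one bit |
| $\Lambda_b$ | Law of a restored encoding of $b$ |
| $\chi_S(v)$ | $\prod_{r\in S}v_r$ |

Densities, inner products and $L^2$ norms on a cube refer to the uniform measure. Distances between laws are in total variation.

## B Proof of Main Theorems & Supporting Lemmas

### B.1 Proof of Proposition 1

Condition on all tables except that of $i$. This fixes the law of the regressors. They are conditionally independent given $(X_0,a_0)$, with variances at least $\sigma$, so their covariance matrix is at least $\sigma I$. The coefficient vector therefore satisfies $\|w\|_2^2\le1/\sigma$.

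The vector $w$ is linear in the conditional mean $f$ of variable $i$. For a parent $j$, adding $tX(j)$ to $f$ adds $t$ to $w_j$. Hence some entry of $f$ has coefficient at least $2^{-m}$ in absolute value in $w_j$. That entry is uniform on an interval of length $4\sigma$, so $|w_j|\le\tau:=\sigma\zeta2^{-m}/m$ with probability at most $\zeta/m$. At most $1/(\sigma\tau^2)$ coefficients exceed $\tau$ in absolute value. ∎

### B.2 Restoring a Bit

A *gate* is a variable whose center table computes a Boolean function and flips the result with probability $2\sigma$. After perturbation, it errs with an input-dependent probability in $[\sigma,3\sigma]$.

A *bundle* is a group of $W$ variables in one layer. It *$\epsilon$-encodes* $b$ if at most $\epsilon W$ of them differ from $b$. It is *clean* if it $0.003$-encodes some value.

**Lemma 1.** For $\sigma\le10^{-4}$ and sufficiently large $W$, there is a layered network of size $W^{O(1)}$ and in-degree six that maps a bundle to a bundle and has the following properties under every $\sigma$-perturbation. Let $\Lambda_b$ be its output law on the constant input $b$. Then, with $\delta=e^{-\Omega(W)}$:

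(a) On any input, the output is clean with probability at least $1-\delta$.

(b) If the input $0.01$-encodes $b$, the output law is within $\delta$ of $\Lambda_b$.

(c) Under $\Lambda_b$, the output $0.003$-encodes $b$ with probability at least $1-\delta$. Each output variable differs from $b$ with probability at most $4\sigma$.

*Proof.* Let $\omega$ be a parentless variable that is fair at the center. A *leaf* is a gate that reads $\omega$ and five input variables. It outputs $\omega$ if at least one of the five equals $\omega$, and $-\omega$ otherwise.

Call a pair (input, $\omega$) *decisive for $b$* if a noiseless leaf with five independent uniformly chosen inputs outputs $-b$ with probability at most $0.05$. An input that $0.01$-encodes $b$ is decisive for $b$ with either value of $\omega$. Every input is decisive for $\omega$ when $\omega$ is its majority value.

Build a complete 5-ary tree of majority gates of depth $d=\lceil\log_2W\rceil+2$ above independently wired leaves. For a decisive pair, mark a leaf if its noiseless output is wrong, and mark an internal gate if at least two of its children are marked. The marking probabilities satisfy $p_0\le0.05$ and $p_{i+1}\le10p_i^2$. So the root is marked with probability at most $2^{-4W}$. By a union bound, some wiring leaves the root unmarked for all decisive pairs. Fix such a wiring.

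Given the pair, distinct subtrees are independent. By induction, each unmarked gate outputs $-b$ with probability at most $0.01$, because $6(0.01)^2+3\sigma\le0.01$.

Place $d$ further majority levels above $5^d$ copies of this tree, all sharing the input and $\omega$. Along these levels the error bound evolves as $q\mapsto10q^3+3\sigma$, and it ends below $3.5\sigma$.

Now compare two pairs that are decisive for the same $b$. The error probability of an added gate is multilinear in those of its children. Each partial derivative is at most $6(0.01)^2+2\sigma\le10^{-3}$ in absolute value. Differences therefore shrink by a factor of at least $100$ per level, and at the root they are at most $1/(2W)$.

An *organ* consists of $W$ such trees. Its outputs are independent given the input and $\omega$. On a decisive pair, its output $0.003$-encodes $b$ except with probability $e^{-\Omega(W)}$. Two runs on pairs decisive for $b$ can be coupled to give identical outputs with probability at least $1/2$.

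Connect $W$ organs in series, each with its own $\omega$. Every organ receives a decisive pair with conditional probability at least $0.49$, and a clean value persists. This gives (a) and (c). Repeating the coupling $W$ times gives (b). ∎

### B.3 The Simulation Lemma

Set $W=\lambda^2$. Write one round of Algorithm 1 as a layered circuit of fan-in at most two. Constants, coins and the current action may enter at any level. Replace each gate or input of this circuit by a *module*, consisting of two layers followed by the network of Lemma 1.

- For a logical gate, the first layer applies the gate position by position, and the second copies the result.
- For a constant, an action or a display variable, the first layer makes $W$ copies, and the second copies them.
- For a coin, the first layer is one parentless variable, and the second makes $W$ copies. The value $y$ is read in the same way, with $\star$ in place of the first layer. We regard $\star$ as an input to this module.

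The memory outputs of the last level feed the first level. In the module that outputs $x_j$, keep only the first output variable. This is the display variable $\tilde x_j$. Let $Q_j(\cdot\mid b)$ be its law under that module's $\Lambda_b$. By Lemma 1(c), $Q_j$ errs with probability at most $4\sigma$.

The *record* of a run consists of the actions, the majority values of the module outputs, and the values of $\tilde x$ and $y$. In the *ideal record*, the circuit is evaluated without error, the display passes through the independent channels $Q_j$, and $y$ has conditional mean $f(\tilde x(\Phi))$.

**Lemma 2 (Simulation Lemma).** From any initial state, all bundles output by modules are clean after one round, except with probability $O(D^2\delta)$. For a subsequent run with $N$ module executions, the following hold up to distance $O(N\delta)$.

(a) The record is ideal. Given the record, the output bundles are independent with the corresponding laws $\Lambda_b$.

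(b) For any fixed set $\mathcal O$ of executions, the conditional law of all variables inside $\mathcal O$, given the record, depends only on the recorded inputs and outputs of $\mathcal O$. This conditional law does not involve $s$ or $f$.

*Proof.* The first claim is Lemma 1(a).

If a module has clean inputs, its first two layers produce a $0.01$-encoding of the correct value except with probability $e^{-\Omega(W)}$. By Lemma 1(b), we may replace its output by a fresh draw from $\Lambda_b$, or from $Q_j$ for a display module, at cost $O(\delta)$. Replacing all executions in temporal order proves (a).

For (b), replace only the executions outside $\mathcal O$, and sum out their output bundles. The joint probability of the record and the contents of $\mathcal O$ is then a product of two factors. The first depends only on the record and contains all occurrences of $s$ and $f$. The second depends only on the contents of $\mathcal O$ and its recorded inputs and outputs. Conditioning on the record cancels the first factor. ∎

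We now fix the schedule. Taking parities of raw coins gives coins that are fair to within $2^{-\lambda^2}$.

Calibration uses exactly $2^{9\lambda}$ fresh observations for each estimated entry. All estimates are then accurate to $2^{-4\lambda}$ except with probability $2^{-4\lambda}$. Under uniform patterns the display variables are independent, so a coordinate of a candidate that is not a true parent has no effect on the conditional mean. Thus calibration finds $\Phi$ whenever each parent changes $f$ by at least $\frac32 2^{-m}$ somewhere. In $M_\emptyset$ it finds nothing.

Since $n^m\le2^\lambda$, calibration can be cut off after $2^{O(\lambda)}$ rounds at negligible cost. Choose $\kappa=O(\lambda)$ so that this duration is at most $2^{\kappa-4\lambda}$.

Consider any window of at most three rounds that is preceded by $B=4\lambda2^\kappa$ rounds. Except with probability $O(2^{-3\lambda})$, a given thread:

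- restarted during those $B$ rounds;
- completed its last calibration before the window and stays idle during it; and
- never applied step 4 in this period.

Conditionally on such restart times and actions, the calibrations use disjoint, fresh randomness. Also $2^{O(\lambda)}\delta\le2^{-4\lambda}$ for large $n$. We have proved the following.

**Lemma 3.** Under $\pi_b$, from any initial state and after $BL=2^{O(\lambda)}$ steps, the following holds up to distance $O(L2^{-3\lambda})$. All threads are idle throughout a three-round window. Their memories are independent outcomes of a complete calibration, and are independent of the actions and coins in the window. In particular, this holds in steady state.

For fixed $m$ and $\sigma$ and large $n$, the construction has $L\le D\le n^C\le2^\lambda$, with $C$ absolute.

### B.4 Cancelling a Random Table

A trajectory reveals both $x_j$ and $\tilde x_j$. The display noise therefore acts as a small randomized experiment, and its effects must be cancelled too.

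**Lemma 4.** Let $m$ be large and $k=\lfloor m/1000\rfloor$. Fix binary channels $Q_1,\dots,Q_m$ with error probabilities at most $4\sigma$, where $\sigma\le10^{-4}$. Draw $f$ as in Theorem 1. With probability at least $1-2^{-0.4m}$, there is a density $\mu$ on $\{\pm1\}^m$ with the following property.

Draw $x\sim\mu$, pass it through the channels to obtain $\tilde x$, and draw $y$ with mean $f(\tilde x)$. Then for every $J$ with $|J|\le k$, the vector $x_J$ is uniform and $y$ is a fair coin independent of $(x_J,\tilde x_J)$.

Moreover, an error $\epsilon$ in $(f,Q)$ changes $\mu$ by $O_m(\epsilon)$.

*Proof.* View $Q_r$ as a $2\times2$ matrix indexed by $(x_r,\tilde x_r)$. Put $h_{r,0}=\sqrt2\,Q_r/\|Q_r\|_F$. Complete it to a Frobenius-orthogonal basis $h_{r,0},\dots,h_{r,3}$ whose members have Frobenius norm $\sqrt2$. Since $\|Q_r-I\|_F\le8\sigma$, we have $\|h_{r,0}\|_{\rm op}\le1+13\sigma$.

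For $\iota\in\{0,1,2,3\}^m$ with at most $k$ nonzero entries, define
$$h_\iota=\bigotimes_r h_{r,\iota_r},\qquad g_\iota=\sqrt{12}\,h_\iota f .$$
Then $\|h_\iota\|_{\rm op}\le2^{k/2}(1+13\sigma)^m\le2^{m/100}$. Let $\mathcal G$ consist of the $g_\iota$ and the characters $\chi_S$ with $|S|\le k$. It has $G\le2^{m/50}$ members.

The entries of $\sqrt{12}f$ are independent with mean zero and variance one. So the expected Gram matrix of $\mathcal G$ is the identity.

A quadratic form with matrix $A$ in these entries has variance at most $2\|A\|_F^2$. For $\langle g_\iota,g_{\iota'}\rangle$ the matrix is $2^{-m}h_\iota^\top h_{\iota'}$, so the variance is at most $2\cdot2^{-m+m/25}$. The variance of $\langle g_\iota,\chi_S\rangle$ is at most $2^{-m+m/50}$. By Chebyshev's inequality, all Gram entries are within $2^{-m/4}$ of their means except with probability $2^{1-0.42m}$. By Hoeffding's inequality, all members have supremum norm at most $m2^{m/100}$ except with probability $e^{-\Omega(m^2)}$.

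On these events the Gram matrix is within $1/2$ of the identity in operator norm. Let $p$ be the orthogonal projection of the constant $1$ onto the span of the other members of $\mathcal G$. Its coefficients have $\ell_1$ norm at most $2G2^{-m/4}$. Hence
$$\|p\|_\infty\le 2G\,2^{-m/4}\,m2^{m/100}\le\tfrac12 .$$
Let $\mu=(1-p)/\mathbb E(1-p)$. This is a density orthogonal to every member of $\mathcal G$ other than $\chi_\emptyset$.

Orthogonality to the characters makes $x_J$ uniform. Next, for any $v,\tilde v$,
$$\mathbb E\big[y\,\mathbf 1\{x_J=v,\ \tilde x_J=\tilde v\}\big]=\langle\mu,hf\rangle,$$
where $h$ is a tensor product whose factors outside $J$ are the $Q_r$. Such an $h$ is a linear combination of the $h_\iota$, so the expectation is zero. The last claim follows from the conditioning of the Gram matrix. ∎

### B.5 Proof of Theorem 1

Use Variant A with $x^*=(1,\dots,1)$. Arrange the circuit so that the stored bits $x_j$ and the readings $\tilde x_j$ and $y$ reach the calibration logic only after an AND with the flag "calibrating". Carry each $x_j$ to the output along its own path, which meets only control bits and outputs of the calibration logic. Insert $n$ levels of copying between these AND gates and the display. In particular, $L>n+1$.

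Call each pair $(x_j,\tilde x_j)$, and also $y$, a *source*. In an idle round, the recorded inputs and outputs of a module are functions of the coins, the actions and at most one source. Because of the inserted levels, a window of $n$ steps involves at most one display of each thread.

Fix $J$ with $|J|\le k$. During the window, each variable in $J$ is visited at most once by each thread. Let $\mathcal O$ be the set of executions observed in this way. By Lemmas 2(b) and 3, up to distance $O(L2^{-3\lambda})$, the observed history is a randomized function of the coins, the actions and at most $k$ sources per thread. That function is the same in $M_{s,f}$ and $M_\emptyset$.

Each parent changes $f$ by at least $1/2$ somewhere, except with probability $m(3/4)^{2^{m-1}}$. So calibration finds $\Phi$. Apply Lemma 4 to the channels of $\Phi$. Up to distance $O_m(2^{-4\lambda})$, any $k$ sources of a thread have their null law: independent pairs with uniform $x_j$, and an independent fair $y$. The threads are independent, and $L\le2^\lambda$. The total distance is therefore at most $2^{-\lambda}$, which proves part 1.

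Under $\pi$, step 4 applies in every round. After $3L$ steps the expected reward is, up to negligible error,
$$\tfrac12+\tfrac12\,\mathbb E[f(\tilde x(\Phi))\mid x=x^*].$$
The first $3L$ steps contribute $O(1/D)$ to $\nu^\pi$, and $\nu^\pi(M_\emptyset)=1/2$.

The entry $f(1,\dots,1)$ is uniform on an interval of length one. Its coefficient in the conditional expectation is at least $(1-4\sigma)^m\ge e^{-5\sigma m}$. Hence that expectation has absolute value below $2\zeta e^{-5\sigma m}$ with probability at most $4\zeta$. This proves part 2. ∎

### B.6 Cancelling without Knowing the Parents

From now on, $k$ is the parameter of Assumption 1. Put
$$q=2\lceil\log_2k\rceil+2,\qquad m=k(q+1),\qquad \gamma=2^{-m},\qquad \sigma=2^{-4m}.$$
Divide the $m$ blocks into $k$ classes of $q+1$ blocks each. Given $s\in[n]^k$, let $\Phi$ select position $s_c$ in every block of class $c$. Call $S\subseteq[m]$ *covering* if it meets every class.

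Write the parent values in class $c$ as a sign $v_{c,0}$ and a vector $w_c\in\mathbb F_2^q$, identifying $+1$ with $0$. Define
$$\phi=\prod_c v_{c,0}\cdot(-1)^{\sum_{c<c'}\langle w_c,w_{c'}\rangle}.$$
The center table of $\star$ is $\gamma\phi$. A $\sigma$-perturbation changes it by at most $2\sigma$ per entry.

**Lemma 5.** If $\|f-\gamma\phi\|_\infty\le2\sigma$, there is a function $u$ with $\|u\|_2\le4\sigma/\gamma$ such that both $u$ and $(1+u)f$ have Fourier support on covering sets. The map $f\mapsto u$ is Lipschitz on a neighborhood of this ball.

*Proof.* Let $E_c$ average over class $c$. Then $\Pi=\prod_c(I-E_c)$ projects onto the covering characters. Its complement $V=I-\Pi$ is the sum of the mutually orthogonal projections $P_c=E_c\prod_{c'<c}(I-E_{c'})$.

Let $U$ be multiplication by $\phi$. Because of the factor $v_{c,0}$, we have $V\phi=0$ and $E_cUE_c=0$. For $c\ne c'$, fix the other classes. Up to signs of rows and columns, $\phi$ is then a Hadamard matrix of order $2^q$ tensored with the $2\times2$ all-ones matrix. So $\|E_cUE_{c'}\|\le2^{-q/2}$. The same bound holds for each block $P_cUP_{c'}$, and therefore $\|VUV\|\le k2^{-q/2}\le1/2$.

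Write $f=\gamma(\phi+\xi)$, and let $\Xi$ be multiplication by $\xi$. Seek $u=\Pi Ug$ with $g$ in the range of $V$. Since $U^2=I$, the requirement $V((1+u)f)=0$ becomes
$$\big(I-(VUV)^2+V\Xi\,\Pi U\big)g=-V\xi .$$
The operator is within $1/4+\|\xi\|_\infty<1/2$ of the identity. So the solution exists, depends smoothly on $f$, and satisfies $\|u\|_2\le2\|\xi\|_\infty$. ∎

If $\tilde x$ has density $1+u(\tilde x(\Phi))$, then $(\tilde x,y)$ has density
$$1+u+y(1+u)f, \tag{1}$$
where the functions are evaluated at $\tilde x(\Phi)$. By Cauchy–Schwarz, for large $k$,
$$\sum_S 2^{|S|}|\hat u(S)|\le5^{-k},\qquad \|\hat u\|_1+\|\widehat{(1+u)f}\|_1\le\tfrac12 . \tag{2}$$

**Lemma 6.** Let $(A_S,B_S)$ be indexed by covering sets, with $\sum_S(|A_S|+|B_S|)\le\rho$. From one parity sample of bias $\rho$, and without knowing $s$, one can efficiently generate a pair $(x,y)$ with density
$$1+\sum_S(A_S+yB_S)\chi_S(x(\Phi)).$$

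*Proof.* Select a coefficient with probability equal to its absolute value divided by $\rho$. If none is selected, output a uniform pair.

Otherwise let $S$ be its index. Draw $y$ and the blocks outside $S$ uniformly. For each class $c$, draw its blocks in $S$ uniformly subject to their coordinatewise product being the row $z_c$. This is possible because $S$ is covering. Now $(x,b)$ has density $1+\rho b\chi_S(x(\Phi))$.

Multiply one entire block of $S$ by $b$ and by the sign of the coefficient. If the coefficient is $B_S$, multiply this block by $y$ as well. The result has density $1\pm\rho\chi_S$ or $1\pm\rho y\chi_S$. Averaging over the selection proves the claim. ∎

The host needs parity samples but must not store $s$. A *key* consists of $k$ lists, each of $2^{k+3}n$ parity samples of bias $1/2$. To form a *recycled sample*, choose one entry uniformly from each list and multiply the chosen entries coordinatewise. Then multiply every coordinate of $z$ by an independent sign of mean $1/2$.

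Let $\rho$ be $2^{-k}$ times the product of the empirical means of $\eta$ in the $k$ lists. Let $\beta=\min(\alpha,1)/10$.

**Lemma 7.** With probability $1-o(1)$, $\rho\ge5^{-k}$. Under Assumption 1, a circuit of size $n^{3\beta k}$ that is given $s$ and the key has advantage $o(1)$ in distinguishing $n^{\beta k}$ recycled samples from fresh parity samples of bias $\rho$.

*Proof.* Define the *type* of a key entry to be $((z_{c,s_c})_c,\eta)$. With probability $1-o(1)$, every list has the following properties:

- it contains at least $n$ entries of each type;
- its empirical mean of $\eta$ is $1/2+o(1)$; and
- every character of the type that involves some $z_{c,s_c}$ has empirical mean at most $n^{-1/3}$ in absolute value.

The second property gives $\rho\ge5^{-k}$. Condition on $s$ and all types. The remaining $kn-k$ coordinates of the entries are uniform.

Take one recycled sample, and condition on the types of its $k$ chosen entries. Each choice can be made by first selecting a uniform pool of $n$ entries of that type, and then a uniform member of the pool.

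Given the pools, every non-secret coordinate is a parity sample of bias $1/2$. Its input is the $k\times n$ array of that coordinate's values in the pools. Its label is the recycled coordinate, and its secret is the tuple of chosen members. By Assumption 1, we can replace all these labels by uniform signs at cost $n^{-\alpha k}$. Doing so for one recycled sample at a time costs $o(1)$ in total.

It remains to examine the type of a recycled sample. Each of its Fourier coefficients is a product of $k$ empirical means and a factor from the added noise. The coefficient of $\eta$ is $\rho$, and every other nonconstant coefficient is at most $n^{-k/3}$ in absolute value. The remaining distance is at most $n^{\beta k}2^{k+1}n^{-k/3}=o(1)$. ∎

### B.7 Proof of Theorem 2

**The centers.** Use Variant B with $\lambda=\lceil m\log_2n\rceil$. A key, a number $\rho_*\in[5^{-k},1]$ and the pattern $x^*$ enter the circuit only as constants. In an idle round, a thread does the following.

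1. It computes $u$ from its estimate of $f$.
2. It applies Lemma 6 to a recycled sample, treating the bias as $\rho_*$, with $A_S=2^{|S|}\hat u(S)$ and $B_S=0$. This is allowed by (2). Call the resulting pattern $x'$.
3. Using its estimates of the $Q_j$, it randomizes each coordinate independently so that $\mathbb E[\tilde x_j\mid x']=x'_j/2$. This is possible because each $Q_j$ errs with probability at most $4\sigma$.

Suppose that $|\rho_*-\rho|\le n^{-\beta k}$ and that the recycled sample is replaced by a fresh one of bias $\rho$. Then, given accurate estimates, $(\tilde x,y)$ is within $O_m(n^{-\beta k})$ of (1). This law does not depend on the key or the estimates.

**Simulating a transition.** Cut each thread at its most recent visit to layer $0$. By Lemmas 2(a) and 3, up to distance $2^{-\lambda}$, the following triples are independent across threads and independent of the actions: the memory bundles, the display $\tilde x$, and the next value $y$.

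The memory holds only the estimates. The coins that produced $\tilde x$ are not stored, and by Lemma 2(a) the memory bundles carry no trace of them. Each estimate uses a fixed number of fresh observations. So, outside the negligible event that calibration fails, the law of the memory bundles depends only on the perturbation, and not on $s$ or the key.

Given these triples, draw the recent actions and run every thread forward to the end of the required transition. This uses only the tables of the host, since no thread reaches $\star$ again.

Our simulator does exactly this, except that it draws $(\tilde x,y)$ from (1). By (2) and Lemma 6, it can do so from a fresh parity sample of bias $1/2$, without knowing $s$. By Lemma 7, if $|\rho_*-\rho|\le n^{-\beta k}$, then circuits of size $n^{2\beta k}$ that use at most $n^{0.6\beta k}$ transitions cannot distinguish simulated from real transitions with more than $o(1)$ advantage.

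**The reduction.** Suppose an algorithm for either task runs in time $O(D^{cm/\log m})$. Since $D\le n^C$ and $k=\Theta(m/\log m)$, a small enough $c$ makes this time at most $n^{\beta k/2}$.

Given samples that are either parity samples or uniform, use the first ones as the key. For each $\rho_*$ on a grid of mesh $n^{-\beta k}$, attempt to recover $s$ as follows.

For task 1, run the algorithm on simulated transitions and read $s$ from the reported parents of $\star$.

For task 2, fix a class $c'$ and a binary digit position. Let $x^*$ be $+1$ everywhere except in the block of $v_{c',0}$. There, let $x^*_j$ be that digit of $j$, written as a sign. If $e$ is the corresponding digit of $s_{c'}$, then
$$\nu^\pi=\tfrac12+\tfrac12\gamma e+O(m\sigma+1/D).$$
An estimate within $\gamma/4$ therefore reveals $e$.

In either case, repeat with $O(\log n)$ independent perturbations and data sets, and take majorities. For the grid point nearest to $\rho$, real transitions would yield $s$ with probability $1-o(1)$. Hence so do the simulated ones.

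Test every candidate secret on $n$ fresh samples, and accept if one has empirical correlation at least $1/4$. Parity samples are accepted with probability $1-o(1)$. Uniform samples are accepted with probability $o(1)$.

The perturbations, the memory bundles and the coefficients of (1) have a joint law that does not depend on the input samples. They can therefore be drawn in advance, rounded to $n$ bits, and fixed in the circuit by averaging. The resulting distinguisher has size at most $n^{4\beta k}<n^{\alpha k}$, contradicting Assumption 1. ∎
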